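# Exact Realisation of Nonsingular Rational Spectra, with Gaussian Moments up to Any Finite Order, by Quasilinear Quantum Stochastic Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** The optimal linear observer for a finite-level quantum plant is known to have the form of a Kalman filter. We ask which Kalman filters arise in this way, and how closely the measurement record can imitate the corresponding Gaussian process. The plants are stable, are driven by vacuum fields, and may have any finite number of levels and of unmeasured channels. We prove that the spectral densities of their stationary normalised homodyne records are exactly the real rational densities which are positive definite at every frequency and equal the identity at infinity. For every such density and every $q$, some plant produces a record whose multi-point moments of orders up to $q$ are exactly Gaussian. No polynomial observer of degree less than $q$ then estimates its signal better than the Kalman filter. In contrast, a nonconstant finite-state Markov signal in independent white noise always has a nonzero fourth cumulant. For a nonwhite spectrum, the number of levels must tend to infinity with $q$.

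## 1. Introduction

A finite-level quantum system coupled to bosonic fields obeys a Hudson–Parthasarathy quantum stochastic differential equation (QSDE) [2] with affine drift and linear dispersion. Vladimirov and Petersen [1] computed the multi-point moments of such quasilinear systems. They also showed that the mean square optimal Luenberger observer is specified by a Riccati equation of Kalman type. At second order, the measurement record of the plant therefore looks like the output of a linear Gaussian system, although all the plant variables are bounded.

This paper studies the converse question: *which linear Gaussian models occur, and up to what order can the resemblance be exact?*

We consider stable plants in the stationary regime, with commuting output quadratures being measured. The number of levels and the number of unmeasured channels are free. Theorem 5.3 shows that the only restriction on a rational spectral density, normalised at infinity, is nonsingularity at real frequencies. Theorem 6.2 shows that, for any such density, all cumulants of orders $3,\ldots,q$ can be made to vanish identically. They can also be set equal to sufficiently small multiples of arbitrary decaying exponential polynomials. Hence no test based on moments of bounded order can separate the records of finite-level plants from Gaussian records of this class.

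Earlier work on finite-level emitters mainly concerns the direct problem. It includes the squeezing spectrum of resonance fluorescence [5], uncertainty relations for output spectra [4], and formulas for higher-order spectra [3, 6]. Exact realisations of rational correlation functions use damped oscillators [8, 9], which have infinitely many levels, while truncation of oscillators gives limit theorems [7]. The completely positive realisation problem [10, 11] asks for a finite quantum model of the entire law of a process with a finite alphabet.

The closest classical work is that of Filipović, Larsson and Pulido [12] on finite Markov chains which match the moments of polynomial processes. For diffusions, exact matching in continuous time is obstructed at order four. Theorem 6.2 shows that quantum plants avoid this obstruction at every finite order. Its proof rests on a plant whose first nonzero cumulant has a prescribed order, shape and sign.

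The material is arranged as follows. Section 2 describes the plants and their cumulants. Section 3 proves nonsingularity of the spectral density. Section 4 constructs the plant with one prescribed cumulant. Sections 5 and 6 solve the realisation problem at second and higher orders. Section 7 applies the results to observer design, Section 8 gives a ten-level example, and Section 9 concludes.

## 2. Quasilinear plants and their measurement records

We use the model of [1] on the initial space $\mathbb C^d$. The vector $X$ of plant variables is formed initially from a basis of the traceless Hermitian matrices. The plant and its $r$-channel record $Z$ satisfy

$$
\mathrm dX=(AX+b)\,\mathrm dt+B(X)\,\mathrm dW,\qquad \mathrm dZ=h\,\mathrm dt+D\,\mathrm dW,\qquad h:=CX+h_0 . \tag{2.1}
$$

Here $W$ is an $m$-channel quantum Wiener process in the vacuum state, with Ito matrix $I_m+iJ$, and $DJD^{\mathrm T}=0$. We call $h$ the *signal* and normalise the record by $DD^{\mathrm T}=I_r$. An orthogonal symplectic transformation of the fields then gives $D=[I_r\ \ 0]$.

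The self-adjoint coupling operators $L_1,\ldots,L_m$ are combined into the jump operators $\Lambda_j:=L_{j+m/2}-iL_j$, $j\leqslant m/2$. Together with the Hamiltonian $H$, they specify the generator and the signal:

$$
\mathcal G(\xi)=i[H,\xi]+\sum_j\Big(\Lambda_j^\dagger\xi\Lambda_j-\tfrac12\{\Lambda_j^\dagger\Lambda_j,\xi\}\Big),\qquad h_a=\Lambda_a+\Lambda_a^\dagger,\quad a\leqslant r. \tag{2.2}
$$

The first $r$ jump operators are *measured* and the others are *unmeasured*. Any Hermitian $H$ and any finite list of matrices $\Lambda_j$ define such a plant. In what follows, $r$ is fixed, while $d$ and $m$ are free.

The plant is *stable* if $A$ is Hurwitz. Equivalently, the dual semigroup $\mathrm e^{t\mathcal G_*}$ drives every state to one invariant state $\rho$. This holds if and only if the invariant state is unique [13]. The plant is always started in $\rho$, and we write $\langle\xi\rangle:=\mathrm{Tr}(\rho\xi)$. The record is then a classical process with stationary increments, which we extend to the whole time axis.

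Put $\mathcal J_a(\sigma):=\Lambda_a\sigma+\sigma\Lambda_a^\dagger$. For bounded real $f$ with compact support, the characteristic functional of the record is given by [3]

$$
\Phi(f):=\mathrm e^{\frac12\int|f|^2\mathrm dt}\,\mathbf E\,\mathrm e^{i\int f^{\mathrm T}\mathrm dZ}
=\mathrm{Tr}\Big(\overleftarrow{\exp}\int\Big(\mathcal G_*+i\sum_af_a(t)\mathcal J_a\Big)\mathrm dt\;\rho\Big). \tag{2.3}
$$

Its term of degree $k$ is $i^k$ times the integral, over $t_1<\dots<t_k$, of $\sum M_k^{a_1\ldots a_k}f_{a_1}(t_1)\cdots f_{a_k}(t_k)$. The *moment kernel* here is

$$
M_k^{a_1\ldots a_k}:=\mathrm{Tr}\big(\mathcal J_{a_k}\mathrm e^{\tau_{k-1}\mathcal G_*}\cdots\mathcal J_{a_2}\mathrm e^{\tau_1\mathcal G_*}\mathcal J_{a_1}\rho\big),\qquad \tau_j:=t_{j+1}-t_j. \tag{2.4}
$$

The same expansion of $\ln\Phi$ defines the *cumulant kernels* $c_k$. The record has Gaussian moments up to order $q$ if and only if $c_3=\dots=c_q=0$.

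For $k\geqslant2$, let $\mathcal E_k$ be the space of real arrays $\phi^{a_1\ldots a_k}(\tau_1,\ldots,\tau_{k-1})$ whose entries are finite linear combinations of the functions $\prod_j\tau_j^{p_j}\mathrm e^{\lambda_j\tau_j}$ with $\mathrm{Re}\,\lambda_j<0$. A stable plant satisfies

$$
c_k\in\mathcal E_k,\qquad k\geqslant2. \tag{2.5}
$$

Indeed, $c_k$ is a polynomial in moment kernels. It is therefore a sum of products of functions of single variables $\tau_j$, each function being either constant or a decaying exponential polynomial. As $\tau_j\to+\infty$, the moments factorise and $c_k$ tends to zero. The part of $c_k$ which is constant in $\tau_j$ thus vanishes for every $j$.

We regard $c_2$ as a matrix whose rows are indexed by the later channel, and denote its Laplace transform by $\widehat c_2$. The spectral density of the record is

$$
S(\omega)=I_r+\widehat c_2(i\omega)+\widehat c_2(i\omega)^*. \tag{2.6}
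$$

A function of this form, with $c_2\in\mathcal E_2$, will be called *admissible* if $S(\omega)\succ0$ for all $\omega\in\mathbb R$. Thus the admissible functions are the real rational spectral densities which have no poles or zeros at real frequencies and satisfy $S(\infty)=I_r$. They are uniformly positive definite.

**Lemma 2.1.** *The following operations can be performed within the class of stable plants.*

1. *An arbitrary vector can be added to $c_1$ without changing the other cumulants.*
2. *For any $\lambda>0$, the kernel $c_2(\tau)$ can be replaced with $\lambda c_2(\lambda\tau)$, and hence $S(\omega)$ with $S(\omega/\lambda)$.*
3. *Given plants with cumulants $c_k^{(1)},\ldots,c_k^{(p)}$ and real weights with $\sum_i\theta_i^2\leqslant1$, there is a plant with*

$$
c_k=\sum_{i=1}^p\theta_i^k\,c_k^{(i)},\qquad k\geqslant1. \tag{2.7}
$$

*Proof.* For part 1, add real scalars to the measured jump operators and adjust $H$ so that $\mathcal G$ is unchanged. For part 2, replace $H$ and $\Lambda_j$ with $\lambda H$ and $\sqrt\lambda\,\Lambda_j$.

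For part 3, take the tensor product of the plants, which is stable. For each $a\leqslant r$, transform the list $(\Lambda_a^{(1)},\ldots,\Lambda_a^{(p)},0)$ by an orthogonal matrix whose first row begins with $\theta_1,\ldots,\theta_p$. This preserves the generator. Measure the first of the resulting jump operators, so that $\mathcal J_a=\sum_i\theta_i\mathcal J_a^{(i)}$. Then (2.3) gives $\Phi(f)=\prod_i\Phi_i(\theta_if)$, which implies (2.7). $\square$

The operation in part 3 will be called *mixing*. It combines the output fields on beam splitters.

## 3. Nonsingularity of the spectral density

An oscillator can have a quadrature with no output noise at some frequency. For a finite-level plant this is excluded, because a commutator of matrices has zero trace.

**Theorem 3.1.** *The spectral density of every stable plant is admissible.*

*Proof.* The range of $\rho$ is invariant under every $\Lambda_j$ and under $iH+\frac12\sum_j\Lambda_j^\dagger\Lambda_j$. Restricting these operators to that range gives a stable plant with the same kernels (2.4). We may therefore assume that $\rho\succeq\varrho I$ with $\varrho>0$. By Lemma 2.1, we may also assume that $c_1=0$.

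Fix $\omega\in\mathbb R$ and $u\in\mathbb C^r$, and put $u_j:=0$ for $j>r$. The matrix

$$
Q:=\int_0^\infty\mathrm e^{-i\omega\tau}\mathrm e^{\tau\mathcal G}(u^{\mathrm T}h)\,\mathrm d\tau
$$

satisfies $\mathcal G(Q)=i\omega Q-u^{\mathrm T}h$. With $|\xi|^2:=\xi^\dagger\xi$, the generator (2.2) obeys

$$
\mathcal G(|Q|^2)=\mathcal G(Q)^\dagger Q+Q^\dagger\mathcal G(Q)+\sum_j|[Q,\Lambda_j]|^2. \tag{3.1}
$$

Averaging (3.1) gives $\sum_j\langle|[Q,\Lambda_j]|^2\rangle=2\mathrm{Re}\sum_a\overline u_a\langle h_aQ\rangle$. Consequently,

$$
\sum_j\big\langle|u_jI+[Q,\Lambda_j]|^2\big\rangle
=|u|^2+2\mathrm{Re}\sum_a\overline u_a\langle Q\Lambda_a+\Lambda_a^\dagger Q\rangle
=u^{\mathrm T}S(\omega)\overline u,
$$

where the last equality uses $\langle Q\Lambda_a+\Lambda_a^\dagger Q\rangle=\mathrm{Tr}(Q\,\mathcal J_a\rho)$ and (2.4).

Every matrix $\xi$ satisfies $\langle|\xi|^2\rangle\geqslant\varrho\,|\mathrm{Tr}\,\xi|^2/d$. Since $\mathrm{Tr}[Q,\Lambda_j]=0$, we obtain $S(\omega)\succeq d\varrho I_r$. Rationality follows from (2.5). $\square$

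## 4. A plant with one prescribed cumulant

The next construction uses a chain of $k+1$ groups of levels. The invariant state has a coherence between the two ends of the chain, and the maps $\mathcal J_a$ annihilate its diagonal part. At least $k$ applications of these maps are then needed to produce a nonzero trace. The representation (4.1) below is the usual bilinear realisation of a separable Volterra kernel [14].

**Theorem 4.1.** *For any $k\geqslant2$ and $\phi\in\mathcal E_k$, there exist $\epsilon>0$ and a stable plant with*

$$
c_1=\dots=c_{k-1}=0,\qquad c_k=\epsilon\phi.
$$

*Proof.* By taking a direct sum over the product terms of $\phi$, we can write

$$
\phi^{a_1\ldots a_k}=\mathrm{Re}\big(N_{k,a_k}\mathrm e^{\tau_{k-1}F_{k-1}}\cdots N_{2,a_2}\mathrm e^{\tau_1F_1}N_{1,a_1}\big). \tag{4.1}
$$

Here $F_j$ is a Hurwitz operator on a finite-dimensional complex space $\mathfrak H_j$, the maps $N_{j,a}$ act from $\mathfrak H_{j-1}$ to $\mathfrak H_j$, and $\mathfrak H_0=\mathfrak H_k=\mathbb C$. Lyapunov's theorem provides inner products and $\gamma>0$ such that $F_j+F_j^\dagger\preceq-2\gamma I$. Hence

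$$
F_j=-\gamma I-iH_j-\tfrac12\Upsilon_j^2
$$

for some Hermitian $H_j$ and $\Upsilon_j$.

*The generator.* On $\mathfrak H:=\bigoplus_{j=0}^k\mathfrak H_j$, let $H$ and $\Upsilon$ be block diagonal with these blocks and with zero blocks on $\mathfrak H_0$ and $\mathfrak H_k$. Let $e_0$ and $e_k$ be the unit basis vectors of the two end spaces. Define

$$
R:=I+e_ke_k^\dagger,\qquad \rho:=\frac{R+e_0e_k^\dagger+e_ke_0^\dagger}{\mathrm{Tr}R}\succ0,
$$

$$
\mathcal G_*(\sigma):=-i[H,\sigma]-\tfrac12[\Upsilon,[\Upsilon,\sigma]]+\gamma(\rho\,\mathrm{Tr}\,\sigma-\sigma). \tag{4.2}
$$

The state $\rho$ commutes with $H$ and $\Upsilon$, so it is invariant. On traceless matrices, $\mathrm e^{t\mathcal G_*}$ is $\mathrm e^{-\gamma t}$ times a contraction. The generator is therefore stable.

*The measured channels.* Put $N_a:=\sum_jN_{j,a}$, regarded as a block shift on $\mathfrak H$, and

$$
\Lambda_a:=\delta\,(N_a-N_a^\dagger)R^{-1}. \tag{4.3}
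$$

Choose $\delta>0$ so small that

$$
\sum_a\mathrm{Tr}(\Lambda_a^\dagger\rho^{-1}\Lambda_a)\leqslant\gamma. \tag{4.4}
$$

The map $\sigma\mapsto\rho\,\mathrm{Tr}\,\sigma$ has Kraus operators $\rho^{1/2}E$, with $E$ running through the matrix units. Hence (4.4) makes the map

$$
\sigma\mapsto\gamma\rho\,\mathrm{Tr}\,\sigma-\sum_a\Lambda_a\sigma\Lambda_a^\dagger
$$

completely positive. Take its Kraus operators, together with $\Upsilon$, as the unmeasured jump operators. The resulting plant has generator (4.2).

*The moments.* Since $R^{-1}=I-\frac12e_ke_k^\dagger$, it follows from (4.3) that

$$
\mathcal J_a(R)=0,\qquad h_a=\tfrac\delta2\,(N_{k,a}+N_{k,a}^\dagger). \tag{4.5}
$$

Thus each moment (2.4) is $2/\mathrm{Tr}R$ times the real part of the same expression with $e_0e_k^\dagger$ in place of $\rho$.

Label the blocks of a matrix on $\mathfrak H$ by their row and column indices $(i,l)$. The matrix $e_0e_k^\dagger$ lies in the block $(0,k)$. The generator preserves every block with $i\ne l$, and each $\mathcal J_a$ changes exactly one of the two indices by $\pm1$. After $j<k$ applications of the maps $\mathcal J_a$, only blocks with $l-i\geqslant k-j$ are occupied. These blocks are traceless, so $M_j=0$.

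For $M_k$, the last operation is $\mathrm{Tr}(\mathcal J_a\sigma)=\mathrm{Tr}(h_a\sigma)$. By (4.5), it detects only the block $(k-1,k)$ among those with $l>i$. This block is reached in $k-1$ steps only if every step raises the row index. The $j$th such step is left multiplication by $\delta N_{j,a_j}$. On the block $(j,k)$, with $1\leqslant j<k$, the generator (4.2) is left multiplication by $F_j$. Comparison with (4.1) gives

$$
M_k=\frac{\delta^k}{\mathrm{Tr}R}\,\phi. \tag{4.6}
$$

As the lower moments vanish, so do the lower cumulants, and $c_k=M_k$. $\square$

## 5. Realisation of spectral densities

Theorem 4.1 supplies kernels of any shape, but only of small size. Two further families of plants supply large negative and large positive deviations from white noise. The Hamiltonian of the first family has the form familiar from Markovian feedback [15]. Here it makes the signal an exact eigenvector of the generator.

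**Lemma 5.1.** *For every $g\in(0,1)$, there is a stable plant with $c_1=0$ and*

$$
S(\omega)=\Big(1-\frac g{1+\omega^2}\Big)I_r.
$$

*Proof.* Independent copies can be used for different channels, so let $r=1$. Take $p>4$ qubits and put $\Sigma_a:=\sum_i\sigma_a^{(i)}$, where $\sigma_1,\sigma_2,\sigma_3$ are the Pauli matrices. Set

$$
\alpha:=\tfrac14p^{-3/4},\qquad\beta:=p^{-1/4},\qquad\kappa:=1-2\beta^2,\qquad x:=\alpha\Sigma_1,\qquad y:=\beta\Sigma_2.
$$

The measured jump operator is $\Lambda:=x+iy$, and the Hamiltonian is $H:=\frac12\{x,y\}$. The unmeasured jump operators are $\sqrt{2\kappa}\,\sigma_+^{(i)}$, where $\sigma_\pm:=\frac12(\sigma_1\pm i\sigma_2)$.

The range of an invariant state is invariant under all $\sigma_+^{(i)}$, so it contains the vector with all spins up. Two distinct invariant states would give two invariant states with orthogonal ranges, namely the normalised positive and negative parts of their difference. The plant is therefore stable.

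The joint contribution of $H$ and $\Lambda$ to $\mathcal G(\xi)$ is

$$
-\tfrac12[x,[x,\xi]]-\tfrac12[y,[y,\xi]]+i\{y,[x,\xi]\}.
$$

Adding the local terms and using $[\Sigma_1,\Sigma_2]=2i\Sigma_3$ and its cyclic versions, we obtain

$$
\mathcal G(\Sigma_1)=-\Sigma_1,\qquad
\mathcal G(\Sigma_3)=2\kappa(pI-\Sigma_3)-2(\alpha^2+\beta^2)\Sigma_3+4\alpha\beta\Sigma_2^2. \tag{5.1}
$$

Averaging the second relation in (5.1), and averaging (3.1) with $Q=\Sigma_1$, gives

$$
\langle\Sigma_3\rangle\geqslant\frac{\kappa p}{\kappa+\alpha^2+\beta^2},\qquad
\langle\Sigma_1^2\rangle=2\beta^2\langle\Sigma_3^2\rangle+\kappa p\leqslant2\beta^2p^2+p.
$$

Since $h=2x$, the first relation in (5.1) yields $c_1=0$ and

$$
c_2(\tau)=2\langle x\Lambda+\Lambda^\dagger x\rangle\,\mathrm e^{-\tau}=-\tfrac12g_p\,\mathrm e^{-\tau},\qquad
g_p:=8\alpha\beta\langle\Sigma_3\rangle-8\alpha^2\langle\Sigma_1^2\rangle.
$$

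Because $\alpha\beta p=\frac14$, the preceding estimates imply

$$
g_p\geqslant\frac{2\kappa}{\kappa+\alpha^2+\beta^2}-1-8\alpha^2p.
$$

The right-hand side tends to $1$ as $p\to\infty$. Choose $p$ with $g_p\geqslant g$, and apply (2.7) to this single plant with $\theta^2=g/g_p$. $\square$

The second family is classical. It uses a lattice chain with matched conditional means and covariances, as in the Markov chain approximation method [17].

**Lemma 5.2.** *Suppose $c\in\mathcal E_2$ satisfies*

$$
\widehat c(i\omega)+\widehat c(i\omega)^*\succeq\frac{\eta}{1+\omega^2}\,I_r,\qquad\omega\in\mathbb R,
$$

*for some $\eta>0$. Then there is a stable plant with $c_1=0$ and $c_2=c$.*

*Proof.* Take a real minimal realisation $c(\tau)=N\mathrm e^{\tau F}G$, and let $P_0\succ0$ solve $FP_0+P_0F^{\mathrm T}+I=0$. The kernel $N\mathrm e^{\tau F}P_0N^{\mathrm T}$ has a spectrum of order $(1+\omega^2)^{-1}$. For small $\epsilon>0$, the kernel $N\mathrm e^{\tau F}(G-\epsilon P_0N^{\mathrm T})$ therefore has a positive semi-definite spectrum.

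The pair $(F,N)$ is observable, so the Kalman–Yakubovich–Popov lemma [16] gives a symmetric $P_1$ with

$$
FP_1+P_1F^{\mathrm T}\preceq0,\qquad P_1N^{\mathrm T}=G-\epsilon P_0N^{\mathrm T}.
$$

As $F$ is Hurwitz, $P_1\succeq0$. In coordinates for which $P_1+\epsilon P_0=I$, we have

$$
c(\tau)=N\mathrm e^{\tau F}N^{\mathrm T},\qquad F+F^{\mathrm T}\prec0.
$$

Choose $s>0$ such that $T:=I+sF$ has norm less than one. Choose $\delta>0$ and a random vector $\zeta$, with finitely many values and zero mean, whose covariance matrix is $I-TT^{\mathrm T}-\frac{\delta^2}4I$.

At the events of a Poisson process of rate $1/s$, replace the current state $x$ with $Tx+\zeta$, using a fresh copy of $\zeta$. Then round the coordinates independently. A coordinate $\delta(j+u)$, with $j\in\mathbb Z$ and $|u|\leqslant\frac12$, is rounded to $\delta(j-1)$, $\delta j$ or $\delta(j+1)$ with the respective probabilities

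$$
\tfrac12(\tfrac12-u)^2,\qquad\tfrac34-u^2,\qquad\tfrac12(\tfrac12+u)^2.
$$

This rounding is unbiased and has variance $\delta^2/4$ for every $u$. The new state thus has conditional mean $Tx$ and conditional covariance $I-TT^{\mathrm T}$.

The new state differs from $Tx$ by a bounded vector, so the lattice points in a large ball form a finite invariant set. Restrict the chain to a closed communicating class in this set. The restricted chain has drift $Fx$, stationary mean zero and stationary covariance $I$. Hence $Nx(t)$ has covariance function $c$.

Finally, let $w_{xy}$ be the transition rates. Take $H=0$, the unmeasured jump operators $\sqrt{w_{xy}}\,|y\rangle\langle x|$ for $x\neq y$, and

$$
\Lambda_a:=\tfrac12\sum_x(Nx)_a\,|x\rangle\langle x|.
$$

Off-diagonal entries decay. On diagonal matrices, $\mathcal G_*$ is the forward generator of the chain and $\mathcal J_a$ is multiplication by $(Nx)_a$. This plant has the required properties. $\square$

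**Theorem 5.3.** *A function is the spectral density of the record of a stable plant if and only if it is admissible.*

*Proof.* Necessity is Theorem 3.1. Conversely, let $S$ be admissible, with kernel $c$, and choose $s\in(0,1]$ such that $S\succeq sI_r$. We mix three plants with zero means. Put

$$
g:=1-\frac s4,\qquad g_0:=1-\frac s8,\qquad\theta_1^2:=\frac g{g_0}<1.
$$

We first remove the term of order $1/\omega$ from $S-I_r$. Let $\Xi:=\frac12(c(0)-c(0)^{\mathrm T})$. Theorem 4.1 and a rescaling of time give a plant with $c_2=\epsilon\lambda\Xi\,\mathrm e^{-\lambda\tau}$, where $\epsilon$ does not depend on $\lambda$. With the weight $\theta_2^2:=1/(\epsilon\lambda)$, this plant contributes

$$
\Delta_2(\omega)=-\frac{2i\omega}{\lambda^2+\omega^2}\,\Xi
$$

to the spectral density. Choose $\lambda$ so large that $\theta_1^2+\theta_2^2<1$ and $\|\Delta_2(\omega)\|\leqslant s/2$ for all $\omega$.

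The kernel $c-\Xi\mathrm e^{-\lambda\tau}$ is symmetric at $\tau=0$, so $S-I_r-\Delta_2=O(\omega^{-2})$. For some $K>0$ and all sufficiently large $\Gamma$, it follows that

$$
S(\omega)-I_r-\Delta_2(\omega)\succeq-\min\Big(1-\frac s2,\frac K{\omega^2}\Big)I_r\succeq-\frac{1-s/3}{1+\omega^2/\Gamma^2}\,I_r .
$$

Take the plant of Lemma 5.1 with depth $g_0$ and rescale its time by $\Gamma$. With the weight $\theta_1$, it contributes $\Delta_1(\omega)=-g(1+\omega^2/\Gamma^2)^{-1}I_r$. The remainder satisfies

$$
\Delta_3:=S-I_r-\Delta_1-\Delta_2\succeq\frac{s/12}{1+\omega^2/\Gamma^2}\,I_r.
$$

Put $\theta_3^2:=1-\theta_1^2-\theta_2^2>0$. By Lemma 5.2, some stable plant has spectral density $I_r+\Delta_3/\theta_3^2$. Mixing the three plants with the weights $\theta_1,\theta_2,\theta_3$ gives $S$. $\square$

## 6. Gaussian moments of higher orders

Mixing many identical plants reduces their higher cumulants, as in the central limit theorem, but does not change the shapes of these cumulants. A fixed plant from Theorem 4.1 can therefore cancel the remainder exactly.

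**Lemma 6.1.** *Let $2\leqslant k<l$. Suppose a stable plant has $c_j=0$ for all $j<l$ with $j\neq k$. Then there is a stable plant whose $k$th cumulant is $\chi c_k$, for some $\chi>0$, and whose other cumulants of orders up to $l$ vanish. If $k=2$, then $\chi\in(0,1)$ can be prescribed arbitrarily.*

*Proof.* By (2.5) and Theorem 4.1, there is an auxiliary plant whose cumulants of orders below $l$ vanish and whose $l$th cumulant is $-\epsilon c_l$.

Fix $\vartheta\in(0,1)$. Mix $p$ copies of the given plant, each with weight $\sqrt{\vartheta/p}$, and the auxiliary plant with the weight $\theta>0$ defined by

$$
\epsilon\theta^l=\vartheta^{l/2}p^{1-l/2}.
$$

Since $l>2$, we have $\vartheta+\theta^2\leqslant1$ for large $p$, so the mixture is allowed. By (2.7), its $l$th cumulant vanishes. Its lower cumulants have the stated form, with $\chi=\vartheta^{k/2}p^{1-k/2}$. $\square$

**Theorem 6.2.** *Let $S$ be admissible, let $q\geqslant2$, and let $\phi_k\in\mathcal E_k$ be given for $3\leqslant k\leqslant q$. For every real $\epsilon$ sufficiently close to zero, there is a stable plant with any prescribed mean $c_1$, spectral density $S$, and*

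$$
c_k=\epsilon\phi_k,\qquad3\leqslant k\leqslant q.
$$

*In particular, some stable plant has a record whose moments of all orders up to $q$, at all times, equal those of the Gaussian process with the same mean and spectral density $S$.*

*Proof.* Let $c$ be the kernel of $S$. Since $S$ is uniformly positive definite, $I_r+\lambda_0(S-I_r)$ is admissible for some $\lambda_0>1$. Theorem 5.3 realises it by a plant with zero mean. Apply Lemma 6.1 with $k=2$ and $l=3,\ldots,q$, choosing each factor $\chi$ close to one. This gives a plant whose only nonzero cumulant up to order $q$ is $c_2=\lambda c$, with $\lambda>1$.

For each $3\leqslant k\leqslant q$ and each sign, apply Theorem 4.1 to $\pm\phi_k$, followed by Lemma 6.1 with $l=k+1,\ldots,q$. This gives a plant with $c_k=\pm\chi_k^\pm\phi_k$, where $\chi_k^\pm>0$, and with all other cumulants up to order $q$ equal to zero.

Mix the first plant, with weight $\lambda^{-1/2}$, and the plants corresponding to the sign of $\epsilon$, with weights $(|\epsilon|/\chi_k^\pm)^{1/k}$. The squares of these weights sum to at most one when $|\epsilon|$ is small. The required cumulants follow from (2.7), and the mean is adjusted by Lemma 2.1. $\square$

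The next theorem shows that one plant cannot serve for all orders, and that a classical hidden chain cannot replace the quantum plant. Its first part is a Hankel rank argument. Its second part is the fourth-moment obstruction of [12] in the present setting.

**Theorem 6.3.**

1. *Suppose a stable $d$-level plant has $c_3=\dots=c_{2p}=0$, and $\widehat c_2$ has McMillan degree $\nu\geqslant1$. Then*

$$
d^2\geqslant\binom{\nu+p}{p}.
$$

*In particular, a stable plant with a nonwhite record is not Gaussian to all orders.*

2. *Suppose $\mathrm dZ=h(x(t))\,\mathrm dt+\mathrm dV$, where $x$ is a stationary irreducible finite Markov chain, $V$ is an independent Wiener process, and $h$ is nonconstant. Then $c_4\not\equiv0$.*

*Proof.* The Hankel operator of $c_2$ has rank $\nu$. Hence there are random vectors $\xi,\eta\in\mathbb R^\nu$, formed from integrals of $\mathrm dZ$ over bounded intervals before and after time zero respectively, with $\mathbf{cov}(\xi,\eta)=I_\nu$.

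Put $\varphi(u,v):=\m athbf E\,\mathrm e^{i(u^{\mathrm T}\xi+v^{\mathrm T}\eta)}$. Splitting the time-ordered exponential in (2.3) at zero represents $\varphi$ as a sum of $d^2$ products of an analytic function of $u$ and an analytic function of $v$. Near the origin, the same is true of

$$
\frac{\varphi(u,v)}{\varphi(u,0)\,\varphi(0,v)}.
$$

The matrix of Taylor coefficients of this ratio, indexed by monomials in $u$ and in $v$, therefore has rank at most $d^2$.

By assumption, the ratio agrees with $\mathrm e^{-u^{\mathrm T}v}$ up to total degree $2p$. The submatrix indexed by monomials of degree at most $p$ is thus diagonal and nonsingular. Its order is $\binom{\nu+p}p$, which proves part 1.

In part 2, the kernels $c_k$ are the joint cumulants of $h(x(t))$, which are continuous in the time variables. For a nonconstant entry $h_a$, the increment $\Delta_t:=h_a(x(t))-h_a(x(0))$ has zero mean. As $t\to0+$,

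$$
\mathbf E\Delta_t^2=O(t),\qquad\mathbf E\Delta_t^4=\kappa t+O(t^2).
$$

Here $\kappa>0$, since some transition of the chain changes $h_a$. The fourth cumulant of $\Delta_t$ is therefore positive for small $t$. $\square$

## 7. Consequences for observer design

The steady-state Luenberger observer of [1] is

$$
\mathrm d\xi=(A\xi+b)\,\mathrm dt+K(\mathrm dZ-\widehat h\,\mathrm dt),\qquad
\widehat h:=C\xi+h_0,\qquad K:=PC^{\mathrm T}+B(\mu)D^{\mathrm T},
$$

where $\mu:=\langle X\rangle$ and $P$ is the stabilising solution of

$$
AP+PA^{\mathrm T}+\Sigma-KK^{\mathrm T}=0,\qquad
\Sigma:=\mathrm{Re}\big\langle B(X)(I_m+iJ)B(X)^{\mathrm T}\big\rangle. \tag{7.1}
$$

The existence of this solution is used in [1] without proof and is established below. The transfer function from the centred measurement current to the centred estimate $\widehat h$ is $I_r-\Psi^{-1}$, where

$$
\Psi(s):=I_r+C(sI-A)^{-1}K. \tag{7.2}
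$$

By a *polynomial observer* at time $t$ we mean a real polynomial in finitely many integrals $\int f^{\mathrm T}\mathrm dZ$, with bounded compactly supported $f$ vanishing after $t$.

**Theorem 7.1.** *For every stable plant, (7.1) has a stabilising solution.*

*Conversely, let $\Psi$ be a real rational $r\times r$ matrix such that $\Psi(\infty)=I_r$ and all poles of $\Psi$ and $\Psi^{-1}$ lie in the open left half-plane. For every $q\geqslant2$, there is a stable plant for which (7.2) equals $\Psi$, and for which no polynomial observer of degree less than $q$ estimates an entry of $h(t)$ with a smaller mean square error than $\widehat h(t)$.*

*Proof.* Let $\Pi:=\mathrm{Re}\,\mathbf{cov}(X)$, so that $A\Pi+\Pi A^{\mathrm T}+\Sigma=0$ by [1, Section 4]. Since $B(X)=-i[X,L^{\mathrm T}]$, formula (2.4) gives

$$
c_2(\tau)=C\mathrm e^{\tau A}\big(\Pi C^{\mathrm T}+B(\mu)D^{\mathrm T}\big).
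$$

With $G(\omega):=\big[C(i\omega I-A)^{-1}\ \ I_r\big]$, it follows that

$$
S=G\begin{bmatrix}\Sigma&B(\mu)D^{\mathrm T}\\ DB(\mu)^{\mathrm T}&I_r\end{bmatrix}G^*.
$$

This is the Popov function of (7.1). If $A$ is Hurwitz and the Popov function is positive definite at all real frequencies and at infinity, then the stabilising solution exists and $S(\omega)=\Psi(i\omega)\Psi(i\omega)^*$; see [18, Chapter 13]. Theorem 3.1 supplies this positivity.

For the converse, apply Theorem 6.2, with $\epsilon=0$, to the admissible density $\Psi\Psi^*$. A stable spectral factor with a stable inverse and value $I_r$ at infinity is unique. Hence (7.2) is the prescribed function.

Let $\pi$ be a polynomial observer of degree less than $q$. Then

$$
\mathbf E\big((h(t)-\widehat h(t))\pi\big)
=\lim_{s\to0+}\frac1s\,\mathbf E\big((Z(t+s)-Z(t))\pi\big)-\mathbf E\big(\widehat h(t)\pi\big).
$$

The estimate $\widehat h(t)$ is a mean square limit of affine functionals of the past record. The right-hand side therefore involves only moments of $Z$ of orders at most $q$, and has the same value as for the Gaussian record. That value is zero, because $\widehat h$ is the conditional drift of the Gaussian record given its past.

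Thus $h(t)-\widehat h(t)$ is orthogonal to every such $\pi$, and also to $\widehat h(t)$. Since $h(t)$ commutes with the past record, optimality follows from the Pythagorean identity. $\square$

## 8. Example: cancelling the fourth cumulant of a telegraph signal

Let $r=1$. Consider a qubit with zero Hamiltonian, unmeasured jump operators $\sigma_\pm/\sqrt2$, and a measured jump operator which is a real multiple of $\sigma_3$. Its signal is a symmetric telegraph process with arbitrary amplitude. For any positive mixing weight and any $\kappa>0$, the amplitude can be chosen so that the qubit contributes

$$
c_2=\kappa\,\mathrm e^{-\tau},\qquad c_4=-2\kappa^2\phi,\qquad\phi:=\mathrm e^{-\tau_1-2\tau_2-\tau_3}.
$$

Its odd cumulants vanish.

For this $\phi$, the plant of Theorem 4.1 has five levels $e_0,\ldots,e_4$, with

$$
\gamma=1,\qquad H=0,\qquad\Upsilon=\sqrt2\,e_2e_2^\dagger,\qquad N=\sum_{j=1}^4e_je_{j-1}^\dagger,\qquad\mathrm{Tr}R=6.
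$$

The left-hand side of (4.4) equals $\frac{99}2\delta^2$, so we may take $\delta^2=\frac1{50}$. By (4.6), this plant has $c_2=0$ and $c_4=\phi/15000$. Its odd cumulants vanish, because conjugation by $\mathrm{diag}((-1)^j)$ preserves (4.2) and changes the sign of (4.3).

If $30000\kappa^2<1$, mix the two plants, giving the five-level one the weight $(30000\kappa^2)^{1/4}$. The result is a stable ten-level plant with

$$
S(\omega)=1+\frac{2\kappa}{1+\omega^2},\qquad c_1=c_3=c_4=c_5=0.
$$

Up to order five, its record has exactly the moments of an Ornstein–Uhlenbeck signal in independent white noise. By Theorem 6.3, no irreducible finite Markov chain observed in independent white noise has this property. For larger $\kappa$, the same five-level plant works with $p>30000\kappa^2$ qubits in place of one.

## 9. Conclusion

Stable finite-level plants, with unmeasured channels allowed, realise exactly the nonsingular rational spectral densities normalised at infinity. Each such density can be realised with Gaussian moments up to any prescribed finite order, although a nonwhite record cannot be Gaussian to all orders. Consequently, every rational innovations filter which is stable and has a stable inverse occurs as the signal estimator of the observer in [1].

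The constructions are not economical. We have not bounded their dimension from above or matched the lower bound of Theorem 6.3. Realisation without unmeasured channels, and simultaneous realisation of the moments of noncommuting output quadratures, are also not settled here.

## References

1. I. G. Vladimirov and I. R. Petersen, Moment dynamics and observer design for a class of quasilinear quantum stochastic systems, arXiv:2012.08212, 2020.
2. R. L. Hudson and K. R. Parthasarathy, Quantum Ito's formula and stochastic evolutions, *Commun. Math. Phys.*, 93 (1984), 301–323.
3. A. Barchielli and M. Gregoratti, *Quantum Trajectories and Measurements in Continuous Time: The Diffusive Case*, Springer, 2009.
4. A. Barchielli and M. Gregoratti, Quantum continual measurements: the spectrum of the output, arXiv:0802.1877, 2008.
5. M. J. Collett, D. F. Walls and P. Zoller, Spectrum of squeezing in resonance fluorescence, *Opt. Commun.*, 52 (1984), 145–149.
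6. D. Hägele and F. Schefczik, Higher-order moments, cumulants, and spectra of continuous quantum noise measurements, *Phys. Rev. B*, 98 (2018), 205143.
7. L. Bouten, R. van Handel and A. Silberfarb, Approximation and limit theorems for quantum stochastic models with unbounded coefficients, *J. Funct. Anal.*, 254 (2008), 3123–3147.
8. D. Tamascelli, A. Smirne, S. F. Huelga and M. B. Plenio, Nonperturbative treatment of non-Markovian dynamics of open quantum systems, *Phys. Rev. Lett.*, 120 (2018), 030402.
9. M. Xu, J. T. Stockburger and J. Ankerhold, Markovian embeddings of non-Markovian open system dynamics, arXiv:2602.21430, 2026.
10. A. Monras and A. Winter, Quantum learning of classical stochastic processes: the completely positive realization problem, *J. Math. Phys.*, 57 (2016), 015219.
11. M. Fanizza, J. Lumbreras and A. Winter, Quantum theory in finite dimension cannot explain every general process with finite memory, *Commun. Math. Phys.*, 405 (2024), 50.
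12. D. Filipović, M. Larsson and S. Pulido, Markov cubature rules for polynomial processes, *Stochastic Process. Appl.*, 130 (2020), 1947–1971.
13. S. G. Schirmer and X. Wang, Stabilizing open quantum systems by Markovian reservoir engineering, *Phys. Rev. A*, 81 (2010), 062306.
14. R. W. Brockett, Volterra series and geometric control theory, *Automatica*, 12 (1976), 167–176.
15. H. M. Wiseman and G. J. Milburn, All-optical versus electro-optical quantum-limited feedback, *Phys. Rev. A*, 49 (1994), 4110–4125.
16. A. Rantzer, On the Kalman–Yakubovich–Popov lemma, *Systems Control Lett.*, 28 (1996), 7–10.
17. H. J. Kushner and P. Dupuis, *Numerical Methods for Stochastic Control Problems in Continuous Time*, 2nd ed., Springer, 2001.
18. K. Zhou, J. C. Doyle and K. Glover, *Robust and Optimal Control*, Prentice Hall, 1996.
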